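\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\Fs}{F^{\star}}

\title{Manipulation-resistant facility location on $ZV$-line graphs:\\
a short proof by common ancestors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents located on the vertices of a finite, connected, unweighted graph vote
on where to place a facility, and each wants it as close as possible. Nehama,
Todo and Yokoo defined the family of \emph{$ZV$-line graphs} and proved that
on these graphs a certain recursive mechanism is anonymous, Pareto optimal,
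and resistant to coalitions that misreport, abstain, or vote under false
names. We give a simpler, self-contained proof of their theorem. The vertices
of a $ZV$-line graph can be arranged in an auxiliary rooted tree so that the
mechanism always returns a common ancestor of the ballots. Rerouting one edge
of a shortest path shows that an agent can gain only if the facility moves
down this tree, and manipulation-resistance follows with no case analysis.
The argument applies to every such graph that has a tree of the same kind,
including infinitely many that are not $ZV$-line graphs.
\end{abstract}

\section{Introduction}

When a vote is held over an open network, nobody can check that each
participant casts exactly one ballot. A voter may lie, stay away, or vote many
times, and several voters may do so in concert. A good voting rule should make
all of this useless and still follow the wishes of the voters. Whether such a
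rule exists depends on how their preferences are related.

\subsection*{The facility location problem}

In facility location the alternatives are the vertices of a graph, and each
agent ranks them by their distance from her own vertex. One looks for a
mechanism that is \emph{anonymous}, \emph{Pareto optimal}, and
\emph{group-manipulation-resistant}; the last term means that no coalition
gains by replacing its ballots with any number of other ballots. Nehama, Todo
and Yokoo~\cite{NTY} constructed such a mechanism, $\Fs$, for the $ZV$-line
graphs, a family that includes trees, cliques, bi-cliques and the $2\times n$
grids. A $ZV$-line graph consists of a set $Z$, ordered from left to right, and
smaller $ZV$-line graphs attached to intervals of $Z$. If all the ballots fall
in one of the smaller graphs, $\Fs$ recurses into it. If not, it picks the
leftmost Pareto optimal vertex of $Z$.

\subsection*{Our contribution}

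We give a new proof of the main theorem of~\cite{NTY}. Hang $Z$ as a downward
path, and hang each smaller graph, arranged recursively, from the right end of
its interval (or from its own root, if that root is in $Z$). The result is a
rooted tree on the vertices, usually not a subgraph of the graph. Here are the
$2\times3$ grid and its tree.
\begin{center}
\begin{tikzpicture}[every node/.style={inner sep=2pt}]
\node (z1) at (0,1.8) {$z_1$};
\node (v2) at (1.4,1.8) {$v_2$};
\node (z3) at (2.8,1.8) {$z_3$};
\node (v1) at (0,0.6) {$v_1$};
\node (z2) at (1.4,0.6) {$z_2$};
\node (v3) at (2.8,0.6) {$v_3$};
\draw (z1)--(v2)--(z3) (v1)--(z2)--(v3) (z1)--(v1) (v2)--(z2) (z3)--(v3);
\node (a1) at (7,2.4) {$z_1$};
\node (a2) at (7,1.6) {$z_2$};
\node (a3) at (7,0.8) {$z_3$};
\node (b1) at (5.8,0.8) {$v_1$};
\node (b2) at (6.3,0) {$v_2$};
\node (b3) at (7.7,0) {$v_3$};
\draw (a1)--(a2)--(a3) (a2)--(b1) (a3)--(b2) (a3)--(b3);
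\end{tikzpicture}
\end{center}
Every edge of the graph joins a vertex to one of its ancestors, and the lower
end is adjacent to all the ancestors that the edge skips. This local property
implies that \emph{any} Pareto optimal mechanism that returns a common
ancestor of the ballots is manipulation-resistant. It remains to observe that
$\Fs$ is one.

The proof in~\cite[Sec.~4]{NTY} carries manipulation-resistance through the
recursion, together with an extra hypothesis that lets an agent force the root
of a subgraph by flooding it with ballots. It treats three cases, according to
whether the sincere and the manipulated outcomes lie in $Z$. The last case
needs a second induction, showing that every ball meets $Z$ in an interval,
and a further lemma with two cases. Our proof has no flooding, no induction on
balls, and no cases for the two outcomes. Its only induction builds the tree
and does not involve manipulations. It also proves that $\Fs$ is well defined,
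which~\cite{NTY} leaves to the reader.

\subsection*{Related work}

The model, the graph family, the mechanism and Theorem~\ref{thm:main} are due
to Nehama et al.~\cite{NTY}. We also keep their closing move, in which a
member of the coalition and an outsider force opposite orders on the two
outcomes. They apply it to two outcomes in $Z$; the tree makes it apply to any
two outcomes. Numbering and comparisons refer to the arXiv version. We have not
consulted the full text of the journal version~\cite{NTYj}, and we know of no
proof of the theorem by other authors.

When the graph is itself a tree, returning the lowest common ancestor of the
ballots is the \emph{target rule}, studied by Klaus~\cite{Klaus} and, for
false-name-proofness, by Todo, Iwasaki and Yokoo~\cite{TIY}. Nehama et al.\
obtain this rule as a special case of $\Fs$. Todo, Okada and Yokoo~\cite{TOY}
determined which cycles and grids admit a false-name-proof Pareto optimal
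mechanism.

A rooted tree on the vertices in which every edge of the graph joins an
ancestor to a descendant is a \emph{tree-layout} in the terminology of Paul and
Protopapas~\cite{PP}. They study layouts in which the vertices skipped by an
edge are adjacent to its upper end, or to both ends. We ask for adjacency to
the lower end. When the tree is a path, either one-sided condition is the
classical ordering characterization of interval graphs (see~\cite{PP}). No
result of these works is used in our proofs.

\section{Model}

Throughout, $G=(\V,E)$ is a finite, connected, undirected and unweighted
graph, $d$ is its shortest-path distance, and
$B(v,1)=\{u\in\V : d(u,v)\leq1\}$. A \emph{profile} $\x\in\V^{n}$ lists the
locations, or the \emph{ballots}, of $n$ agents. Agent~$i$ weakly prefers $u$
to $v$ if $d(x_i,u)\leq d(x_i,v)$, and strictly prefers it if the inequality
is strict. A \emph{mechanism} is a map $F\colon\bigcup_{t\geq0}\V^{t}\to\V$.
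Its value on the empty profile is arbitrary and will play no role. It is
\emph{anonymous} if permuting the ballots never changes the outcome.

\subsection*{Manipulation-resistance}

\begin{defn}[Group-manipulation-resistant]
Let $\x$ be a profile, $C$ a set of agents, and $\A$ a finite, possibly empty,
list of ballots. Write $(\A,\x_{-C})$ for $\x$ with the ballots of $C$
replaced by $\A$. We call $\A$ a \emph{beneficial deviation} for $C$ if every
member of $C$ weakly prefers $F(\A,\x_{-C})$ to $F(\x)$ and some member
strictly prefers it. A mechanism is \emph{group-manipulation-resistant} if no
coalition has a beneficial deviation at any profile.
\end{defn}

Misreports, abstentions and false-name votes are all deviations of this form.

\subsection*{Efficiency}

A vertex $u$ \emph{dominates} $v$ at $\x$ if every agent weakly prefers $u$ to
$v$ and some agent strictly prefers it. The undominated vertices are
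\emph{Pareto optimal}, and $PO(\x)$ denotes the set of them. A mechanism is
Pareto optimal if $F(\x)\in PO(\x)$ for every $\x$.

\section{Main Result}

We first recall three definitions from~\cite{NTY}.

\begin{defn}[$ZV$-ordered partition]\label{def:part}
Non-empty sets $Z,V_1,\dots,V_k\subseteq\V$, where $k\geq0$, form a
\emph{$ZV$-ordered partition} of $G$ if:
\begin{enumerate}
\item $V_1,\dots,V_k$ are pairwise disjoint;
\item the $k+1$ sets cover $\V$, and none of them is redundant in the cover;
\item each $V_i$ has exactly one vertex nearest to $Z$, its \emph{root} $r_i$
      (so $V_i\cap Z\subseteq\{r_i\}$);
\item every path from $V_i$ to $\V\setminus V_i$ contains $r_i$ and contains a
      vertex of $Z$;
\item $Z$ is linearly ordered, from left to right.
\end{enumerate}
An \emph{interval} is a set of consecutive vertices of $Z$. The graph induced
on $V_i$ is denoted $G_i$.
\end{defn}

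\begin{defn}[$\Fs$]\label{def:mech}
Given such a partition and a mechanism $F_i$ for each $G_i$, put
\[
\Fs(\x)=
\begin{cases}
F_i(\x) & \text{if some $V_i$ contains all the ballots,}\\
\text{the leftmost vertex of } PO(\x)\cap Z & \text{otherwise.}
\end{cases}
\]
\end{defn}

\begin{defn}[$ZV$-line graph]\label{def:line}
The graph $G$ is a \emph{$ZV$-line graph} with respect to $Z,V_1,\dots,V_k$ if:
\begin{enumerate}[label=(\alph*)]
\item these sets form a $ZV$-ordered partition of $G$;
\item $B(z,1)\cap Z$ is an interval for each $z\in Z$;
\item each $G_i$ is a $ZV$-line graph with respect to a partition of its own;
\item $r_i$ is the leftmost vertex of the $Z$-set of that partition;
\item $B(r_i,1)\cap Z$ is an interval for each $i$.
\end{enumerate}
\end{defn}

\begin{thm}[Main result; {\cite[Thm.~5]{NTY}}]\label{thm:main}
Let $G$ be a $ZV$-line graph, and let $\Fs$ be obtained by using
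Definition~\ref{def:mech} at every level of its recursive partition. Then $\Fs$
is well defined, anonymous, Pareto optimal, and
group-manipulation-resistant.\footnote{The statement printed in~\cite{NTY}
takes the locations and the deviating ballots from a set $V_i$, while the proof
there takes them from all of $\V$. We prove the unrestricted statement.}
\end{thm}

We derive it from a statement about rooted trees. In a rooted tree with vertex
set $\V$, write $u\preceq v$ if $u$ is an \emph{ancestor} of $v$, that is, if
$u$ lies on the path from the root to $v$, ends included. Write $u\prec v$ if
also $u\neq v$, and let $D(u)=\{v : u\preceq v\}$ be the set of
\emph{descendants} of $u$. Edges, neighbors and distances always refer to $G$.

\begin{defn}[Shortcut tree]\label{def:tree}
A rooted tree with vertex set $\V$ is a \emph{shortcut tree} of $G$ if every
edge of $G$ can be written as $uv$ so that $u\prec v$ and every $m$ with
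$u\prec m\prec v$ is a neighbor of $v$.
\end{defn}

\begin{thm}\label{thm:tree}
Fix a shortcut tree of $G$.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item The lowest common ancestor of the ballots of a non-empty profile is
      Pareto optimal.
\item Every Pareto optimal mechanism that always returns a common ancestor of
      the ballots is group-manipulation-resistant.
\end{enumerate}
\end{thm}

\subsection{Implications: Mechanisms beyond $ZV$-line graphs}

By Theorem~\ref{thm:tree}, the lowest common ancestor in a shortcut tree is an
anonymous, Pareto optimal, group-manipulation-resistant mechanism. The next
claim, which is not needed for Theorem~\ref{thm:main}, shows that this covers
more graphs. Let $H_t$ consist of $t$ copies of $K_4$ that share one edge
$h_1h_2$ and are otherwise disjoint.

\begin{claim}\label{claim:H}
For $t\geq3$, the graph $H_t$ has a shortcut tree and is not a $ZV$-line graph.
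\end{claim}

\begin{proof}
Take $h_1$ as the root and $h_2$ as its child, and hang the other two vertices
of each copy below $h_2$ as a path. The edges of $H_t$ are exactly the pairs
$u\prec v$, so this is a shortcut tree.

Suppose that $H_t$ is a $ZV$-line graph. It has no cut vertex, so by
conditions~2 and~4 each $V_i$ is a singleton and every edge has an end in $Z$.
Hence $Z$ contains some $h\in\{h_1,h_2\}$ and three pairwise non-adjacent
neighbors of $h$. Two of these, $a$ and $b$, lie on the same side of $h$, say
with $b$ between $a$ and $h$. Then $B(a,1)\cap Z$ is not an interval.
\end{proof}

\section{Proof of Main Result (Thm.~\ref{thm:main})}

We prove Theorem~\ref{thm:tree} first, and then show that it applies to $\Fs$.

Fix a shortcut tree of $G$. For every vertex $m$ and every edge $uv$,
\begin{equation}\label{eq:exit}
v\in D(m)\ \text{ and }\ u\notin D(m)
\quad\Longrightarrow\quad
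u\prec m\ \text{ and }\ d(v,m)\leq1 .
\tag{$*$}
\end{equation}
Indeed, $u$ is not a descendant of $v$, so it is an ancestor of $v$. The
ancestors of $v$ form a chain, so $u\prec m\preceq v$, and therefore $m$ is $v$
or a neighbor of $v$.

\begin{lem}\label{lem:down}
If $m\preceq x$ and $d(x,y)<d(x,m)$, then $m\prec y$.
\end{lem}

\begin{proof}
Clearly $y\neq m$. If $y\notin D(m)$, then a shortest path from $x$ to $y$
steps from some $v\in D(m)$ to some $u\notin D(m)$. By~\eqref{eq:exit},
$d(x,m)\leq d(x,v)+1\leq d(x,y)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
(I) Suppose that $y$ dominates the lowest common ancestor $m$. Some agent
strictly prefers $y$, so $m\prec y$ by Lemma~\ref{lem:down}. Let $c$ be the
child of $m$ with $y\in D(c)$. Since $m$ is lowest, some ballot $x_j$ lies
outside $D(c)$. A shortest path from $x_j$ to $y$ steps into $D(c)$ from some
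vertex $u\notin D(c)$. By~\eqref{eq:exit} we have $u\prec c$, that is,
$u\preceq m$. Lemma~\ref{lem:down} now gives
$d(x_j,m)\leq d(x_j,u)<d(x_j,y)$, so $y$ does not dominate $m$.

(II) Suppose that a beneficial deviation changes the outcome from $a=F(\x)$ to
$b=F(\A,\x_{-C})$. Some agent $i\in C$ strictly prefers $b$, and
$a\preceq x_i$, so $a\prec b$ by Lemma~\ref{lem:down}. Since $b$ does not
dominate $a$ at $\x$, some agent $j$ strictly prefers $a$. She is not in $C$,
so her ballot is still cast after the deviation, and $b\preceq x_j$.
Lemma~\ref{lem:down} gives $b\prec a$, a contradiction.
\end{proof}

\begin{lem}\label{lem:build}
A $ZV$-line graph has a shortcut tree $T$, rooted at the leftmost vertex of
$Z$, such that for every non-empty profile $\x$ the vertex $\Fs(\x)$ is well
defined and is a Pareto optimal common ancestor of the ballots.
\end{lem}

\begin{proof}
We use induction on the depth of the recursive partition. By~(c) and~(d), each
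$G_i$ has such a tree $T_i$ for its mechanism $F_i$, rooted at $r_i$. For $k=0$
this assumes nothing.

\emph{The tree.} Arrange $Z$ as a downward path, from left to right. If
$r_i\in Z$, glue $T_i$ to this path at $r_i$. If $r_i\notin Z$, then $r_i$ has a
neighbor in $Z$, by connectivity and condition~4; attach $T_i$ by making $r_i$
a child of its rightmost such neighbor. This defines $T$.

\emph{The edges.} Edges inside a set $V_i$ satisfy Definition~\ref{def:tree}
by induction. By condition~4, any other edge can be written as $uv$ with
$u\in Z$, where $v$ is either a vertex of $Z$ to the right of $u$ or a root
outside $Z$. Let $p$ be $v$ in the first case and the parent of $v$ in the
second. Then $u\preceq p\preceq v$, and the set $B(v,1)\cap Z$ contains $u$ and
$p$. It is an interval by~(b) or~(e), so it contains every $m$ with
$u\prec m\prec v$.

\emph{The mechanism.} Suppose that no $V_i$ contains all the ballots. Their
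lowest common ancestor $m$ then lies in $Z$, because all the descendants of a
vertex of $V_i\setminus Z$ lie in $V_i$. By Theorem~\ref{thm:tree}(I),
$m\in PO(\x)\cap Z$. So the leftmost vertex $\Fs(\x)$ of this set exists and is
an ancestor of $m$, hence of all the ballots.

If $V_i$ contains all the ballots, then by induction $\Fs(\x)=F_i(\x)$ is a
common ancestor of them and is Pareto optimal in $G_i$. Distances within $V_i$
are the same in $G$ as in $G_i$, since a path that left $V_i$ and returned
would visit $r_i$ twice. So no vertex of $V_i$ dominates $F_i(\x)$ in $G$. Nor
does a vertex outside $V_i$, since $r_i$ is closer than it to every ballot and
would then dominate $F_i(\x)$ too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:build}, $\Fs$ is well defined and Pareto optimal and returns
a common ancestor of the ballots in a shortcut tree. By
Theorem~\ref{thm:tree}(II) it is group-manipulation-resistant. It is anonymous
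because Definition~\ref{def:mech}, at each level, depends only on the set of
vertices that received a ballot.
\end{proof}

\section{Summary \& Future Work}

The mechanism $\Fs$ resists manipulation because it selects a Pareto optimal
common ancestor in a shortcut tree. Unit edge lengths are needed in
Lemma~\ref{lem:down}, where one edge is replaced by another; Nehama et al.\ show
that the theorem fails for weighted graphs.

Theorem~\ref{thm:tree} also bears on the two conjectures that close the arXiv
version of~\cite{NTY}. Conjecture~9 there says that on a $ZV$-line graph every
anonymous, Pareto optimal, group-manipulation-resistant mechanism comes from
Definition~\ref{def:mech} for some order of $Z$. As stated, it fails on the grid
drawn in the introduction. At both $(v_1,v_2)$ and $(z_1,z_2)$ the Pareto
optimal vertices of $Z$ are $z_1$ and $z_2$, so Definition~\ref{def:mech} gives
the two profiles the same outcome under any order. Their lowest common
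ancestors, however, are $z_2$ and $z_1$ respectively. Conjecture~10 says that,
apart from unspecified exceptions, only $ZV$-line graphs admit such a mechanism.
The exceptions listed there are the $5$-cycle and graphs derived from it, and
Claim~\ref{claim:H} adds an infinite family of another kind. It would be
interesting to know which graphs admit such a mechanism but have no shortcut
tree.

\end{document}
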